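# SHARP CONDITIONS ON THE RELAXATION PARAMETERS OF A HYBRID ITERATIVE ALGORITHM WHEN NO COMMON SOLUTION EXISTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Husain and Singh proposed a hybrid algorithm for a split mixed equilibrium problem and a finite family of nonexpansive mappings, assuming that a common solution exists. We replace this assumption by the existence of cycles, keep the resolvent parameter constant, and determine how fast the relaxation parameters must then settle. We obtain three necessary and sufficient conditions, each measured against the viscosity steps. For parameters in a compact subinterval of $(0,1)$, the condition involves the first power of their deviation from the limit when the mappings are nonexpansive and the parameters are monotone. It involves the square when the mappings are metric projections and the parameters are arbitrary. If there is no split step, and at least three mappings share a parameter that vanishes more slowly than the viscosity steps, it involves the cube. Whenever the relevant condition fails, we construct a bounded divergent orbit in dimension at most three. The construction also shows that cyclic projections with vanishing, nonsummable relaxation parameters $\omega_m$ converge for every triple of compact convex sets in $\mathbb R^3$ if and only if $\sum\omega_m^3<\infty$.

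**Keywords.** Split mixed equilibrium problem; Nonexpansive mapping; Inconsistent feasibility problem; Relaxation parameter; Strong convergence.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 49J40.

## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is bounded and linear. We write $Fix(S)$ for the fixed point set of $S$ and $P_K$ for the metric projection onto $K$.

Given bifunctions $F,G$ and mappings $f,g$, the split mixed equilibrium problem asks for $x^*\in C$ with $Ax^*\in Q$ and
$$F(x^*,x)+\langle fx^*,x-x^*\rangle\ge0,\qquad G(Ax^*,y)+\langle gAx^*,y-Ax^*\rangle\ge0$$
for all $x\in C$ and $y\in Q$. Its solution set is denoted by $\Omega$. When $F,G,f,g$ vanish, this is the split feasibility problem.

In 2001, Yamada [14] introduced the hybrid steepest descent method. In 2014, Zhang and Yang [15] applied a viscosity version of it to a product of relaxed mappings $S_j^{s}=(1-s)I+sS_j$. In 2019, Husain and Singh [8] added a step for the split problem. With a constant resolvent parameter $r$ and resolvents $T_r^F,T_r^G$, their operators are
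$$Z=\big(I+\gamma A^*(T_r^G(I-rg)-I)A\big)\,T_r^F(I-rf),\qquad W_\varpi=S_M^{\varpi^M}\cdots S_1^{\varpi^1}Z,$$
where $\varpi=(\varpi^1,\dots,\varpi^M)$. Writing $W_m=W_{\varpi_m}$, their algorithm is
$$x_{m+1}=\alpha_m\rho Ux_m+\beta_mx_m+[(1-\beta_m)I-\alpha_m\mu V]W_mx_m. \tag{1.1}$$

Theorem 3.1 of [8] asserts strong convergence when the split problem and a hierarchical problem over $\bigcap_jFix(S_j)$ have a common solution. The relaxation parameters need only stay in a compact subinterval of $(0,1)$ and satisfy $\varpi_{m+1}-\varpi_m\to0$. None of our arguments depends on that theorem.

The existence of a common solution is a real restriction. It already fails in the numerical example of [8], where $\bigcap_jFix(S_j)=\{0\}$, $g(0)=0$ and $G(0,v)=-3v^2$. Without it, the natural targets are the fixed points of $W_\varpi$, called *cycles*, and these depend on $\varpi$. If $\varpi_m\to\varpi$ and a cycle exists for $\varpi$, the usual perturbation argument [13] gives convergence when $|\varpi_m-\varpi|$ is summable or $o(\alpha_m)$.

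Cycles of projections go back to Gubin, Polyak and Raik [7]. In 2001, De Pierro [6] conjectured that under-relaxed cycles tend to a least squares solution as the parameter tends to zero. Baillon, Combettes and Cominetti [1] proved this under additional hypotheses. In 2019, Cominetti, Roshchina and Williamson [5] refuted it with three compact convex sets in $\mathbb R^3$ whose cycles oscillate. For incremental methods, the classical condition for convergence of the iterates is square summability of the steps [11]. Mishchenko, Khaled and Richtárik [10] showed that for smooth convex functions the error of one sweep is cubic in the step. More recently, boundedness of products of relaxed projections was studied in [12], and thresholds for vanishing resolvent parameters in [16].

In this paper, we find exact conditions under which the common solution can be dispensed with in (1.1). Suppose that cycles exist (least squares type solutions, in the last row below), that $\beta_m$ is constant, and that $\alpha_m$ is proportional to $(m+1)^{-a}$ with $0<a\le1$. Let each relaxation parameter differ from its limit by a nonzero multiple of $(m+1)^{-s}$, $s>0$. The results then read as follows.

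| Setting | Convergence for all data holds exactly when |
|---|---|
| nonexpansive $S_j$, limit in $(0,1)^M$ | $s\ge a$ |
| metric projections $S_j$, limit in $(0,1)^M$ | $s>a/2$ |
| $Z=I$, $M\ge3$, one common parameter with limit $0$, $s<a$ | $s>a/3$ |

The theorems themselves need no regularity of $\alpha_m$. The counterexamples are the main contribution: one exists for every parameter sequence that violates the relevant condition. We are not aware of earlier necessary conditions of this kind.

Three ideas are borrowed. The way of measuring errors is that of Kushner and Clark [9]. The shifted comparison points in Lemma 2.4 come from [10]. Pushing an orbit back and forth along a segment of solutions is the idea behind [5], which is the closest earlier construction.

## 2. Preliminaries

We use the following standing assumptions.

**Assumption 2.1.** The *data* consist of a starting point $x_0\in H_1$ and the following objects.

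(i) The bifunction $F:C\times C\to\mathbb R$ is monotone and vanishes on the diagonal. It is upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. The same holds for $G$ on $Q\times Q$.

(ii) The mappings $f:H_1\to H_1$ and $g:H_2\to H_2$ are $\theta_1$- and $\theta_2$-inverse strongly monotone, $0<r<2\min\{\theta_1,\theta_2\}$, $\gamma>0$ and $\gamma\|A\|^2<1$.

(iii) The mappings $S_j:H_1\to H_1$ are nonexpansive. The mapping $V:H_1\to H_1$ is $l$-Lipschitz and $\eta$-strongly monotone, and $U:H_1\to H_1$ is $\tau$-Lipschitz. Moreover $\mu,\rho>0$ and $\kappa:=\mu\eta-\rho\tau>0$.

The mappings are defined on the whole space because the split step can leave $C$. The condition $\kappa>0$ follows from the condition $\rho\tau<1-\sqrt{1-\mu(2\eta-\mu l^2)}$ of [8].

**Assumption 2.2.** We have $\alpha_m>0$, $\alpha_m\to0$, $\sum\alpha_m=\infty$, $\beta_m\ge0$, $\limsup\beta_m<1$ and $\lambda_m:=1-\alpha_m-\beta_m\ge0$.

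Fix $0<\xi_1<\xi_2<1$, and fix $\lambda_*>0$ such that $\lambda_m\ge\lambda_*$ for large $m$. Put $B=\mu V-\rho U$. The letters $c$ and $L$ denote positive constants that may change from line to line.

The resolvent $T_r^Fx$ is the unique $z\in C$ such that $rF(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. It is firmly nonexpansive [4]. We also use these standard facts from [2].

**Lemma 2.1.** (i) *Compositions of averaged mappings are averaged. If $T$ is $s$-averaged, then*
$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac{1-s}{s}\|(I-T)x-(I-T)y\|^2 .$$

(ii) *Let $T$ be nonexpansive. Then $I-T$ is $\frac12$-inverse strongly monotone and demiclosed at $0$, and $Fix(T)$ is closed and convex. If $T$ maps a closed ball into itself, it has a fixed point.*

(iii) *If $D$ is nonempty, closed and convex and $v\in H_1$, there is exactly one $\bar p\in D$ with $\langle B\bar p+v,p-\bar p\rangle\ge0$ for all $p\in D$. We denote it by $VI(B+v,D)$.*

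If $Y$ is nonexpansive, (ii) shows that $I+\gamma A^*(Y-I)A$ is averaged. Hence $Z$ is averaged.

We say that the data *have cycles* if $Fix(W_\varpi)\ne\emptyset$ for every $\varpi\in(0,1)^M$. This holds if $C$ is bounded or some $S_j$ has bounded range. Indeed, in that case $\|W_\varpi x\|\le q\|x\|+L$ for some $q<1$, so a ball is invariant.

**Definition 2.1.** A *window* is a finite interval $J$ of nonnegative integers with $\sum_{m\in J}\alpha_m\le1$. For a real sequence $\varepsilon=(\varepsilon_m)$, put
$$[\varepsilon]=\lim_{n\to\infty}\ \sup\Big\{\Big|\sum_{m\in J}\varepsilon_m\Big| : J\subset[n,\infty)\text{ is a window}\Big\}\in[0,\infty].$$
The sequence is *negligible* if $[\varepsilon]=0$.

Summable sequences and sequences that are $o(\alpha_m)$ are negligible.

**Lemma 2.2.** (i) *Let $\kappa>0$. Suppose that $\alpha_m\le\min\{\frac12,\frac1\kappa\}$ and $a_{m+1}\le(1-\kappa\alpha_m)a_m+\varepsilon_m$ for $n_0\le m<n$. If $\delta\ge0$ and $\sum_J\varepsilon_m\le\delta$ for every window $J\subset[n_0,n)$, then*
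$$a_n\le a_{n_0}\prod_{m=n_0}^{n-1}(1-\kappa\alpha_m)+\frac{\delta}{1-e^{-\kappa/2}}.$$

(ii) *If $t_{m+1}=(1-\alpha_m)t_m+\sigma_m$ and $t_m\to t^*$, then $(\sigma_m-t^*\alpha_m)$ is negligible. If also $\sigma_m\ge0$ for large $m$, then $[\sigma]\le t^*$.*

*Proof.* (i) After iterating the recursion, $\varepsilon_m$ carries the weight $w_m=\prod_{m<i<n}(1-\kappa\alpha_i)$. These weights are nonnegative and nondecreasing in $m$. Split $[n_0,n)$, starting from the right, into maximal windows $J_0,J_1,\dots$. All but the last have $\alpha$-sum above $\frac12$, so $w_m\le e^{-\kappa i/2}$ on $J_i$. Summation by parts gives $\sum_{J_i}w_m\varepsilon_m\le e^{-\kappa i/2}\delta$. Now sum over $i$.

(ii) The first claim follows from
$$\sum_{m=n}^{n'}(\sigma_m-t^*\alpha_m)=t_{n'+1}-t_n+\sum_{m=n}^{n'}\alpha_m(t_m-t^*).$$
If $\sigma_m\ge0$ eventually, then windows with $\alpha$-sum above $\frac12$ show that $t^*\ge0$. Hence $[\sigma]\le t^*$. □

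**Lemma 2.3.** *Let $\varpi,\varpi'\in[\xi_1,\xi_2]^M$, $\Delta=\varpi'-\varpi$ and $p\in Fix(W_\varpi)$. Put*
$$p_0=Zp,\qquad b_j=p_{j-1}-S_jp_{j-1},\qquad p_j=p_{j-1}-\varpi^jb_j,$$
*so that $p_M=p$. The vectors $b_j$ do not depend on $p$. There are $c,L>0$, independent of $x,p,\varpi'$, such that*
$$\|W_{\varpi'}x-p\|^2\le\|x-p\|^2-c\|x-W_{\varpi'}x\|^2-2\Big\langle\sum_j\Delta^jb_j,\,x-p\Big\rangle+L|\Delta|^2 . \tag{2.1}$$
*If every $S_j$ is a metric projection, then (2.1) also holds with the inner product omitted.*

*Proof.* Let $x^0=Zx$ and $x^j=S_j^{\varpi'^j}x^{j-1}$. Put $e_{-1}=x-p$, $e_j=x^j-p_j$ and $d_j=e_j-e_{j-1}$. Then $\sum_{j=0}^Md_j=W_{\varpi'}x-x$.

Since $Z$ is averaged, $\|e_0\|^2\le\|e_{-1}\|^2-c\|d_0\|^2$. For $j\ge1$ we have $S_j^{\varpi'^j}p_{j-1}=p_j-\Delta^jb_j$, so Lemma 2.1(i) gives
$$\|e_j\|^2\le\|e_{j-1}\|^2-c\|d_j+\Delta^jb_j\|^2-2\Delta^j\langle b_j,e_j\rangle . \tag{2.2}$$
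Taking $\Delta=0$ and $x\in Fix(W_\varpi)$ forces every $d_j$ to vanish. Thus the $b_j$ do not depend on $p$.

In general, use $\|d_j+\Delta^jb_j\|^2\ge\frac12\|d_j\|^2-\|\Delta^jb_j\|^2$ and $e_j=x-p+\sum_{i\le j}d_i$. Summing (2.2) and applying Young's inequality gives (2.1) with $\sum_j\|d_j\|^2$ in place of $\|x-W_{\varpi'}x\|^2$. The Cauchy–Schwarz inequality then gives (2.1).

Now let $S_j$ be a projection. Put $s=\varpi'^j$, $\pi=S_jx^{j-1}-S_jp_{j-1}$ and $n=x^{j-1}-S_jx^{j-1}$. Then $\langle\pi,n\rangle\ge0\ge\langle\pi,b_j\rangle$ and $d_j=-sn+\varpi^jb_j$. Hence $\langle\pi,d_j\rangle\le0$. Moreover,
$$e_{j-1}=\pi+n-b_j=\pi-(d_j+\Delta^jb_j)/s .$$
Therefore
$$\|e_j\|^2-\|e_{j-1}\|^2\le-\frac2s\langle d_j+\Delta^jb_j,d_j\rangle+\|d_j\|^2\le-\frac12\|d_j\|^2+\frac2{\xi_1}\|\Delta^jb_j\|^2 .$$
Summing this in place of (2.2) proves the last assertion. □

**Lemma 2.4.** *Let $W=S_M^\omega\cdots S_1^\omega$ with $0<\omega\le\frac14$, and let $p$ be a zero of $\sum_j(I-S_j)$. The vectors $b_j=p-S_jp$ do not depend on $p$. With $\Lambda=\sum_j\|b_j\|$,*
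$$\|Wx-p\|^2\le\|x-p\|^2-\frac1{4M\omega}\|x-Wx\|^2+2M\Lambda^2\omega^3 . \tag{2.3}$$

*Proof.* For two zeros $p,p'$, the numbers $\langle(I-S_j)p-(I-S_j)p',p-p'\rangle$ sum to zero. Lemma 2.1(ii) gives the first claim.

Put $x^0=x$, $x^j=S_j^\omega x^{j-1}$, $p_j=p-\omega\sum_{i\le j}b_i$ and $e_j=x^j-p_j$. Also put $w_j=(I-S_j)x^{j-1}-b_j$. Then $e_j=e_{j-1}-\omega w_j$, and
$$\langle w_j,e_{j-1}\rangle\ge\tfrac12\|w_j\|^2-\omega\Lambda\|w_j\|\ge\tfrac14\|w_j\|^2-\omega^2\Lambda^2 .$$
Thus $\|e_j\|^2\le\|e_{j-1}\|^2-\frac\omega4\|w_j\|^2+2\Lambda^2\omega^3$. Sum over $j$, using $p_0=p_M=p$ and $x-Wx=\omega\sum_jw_j$. □

**Lemma 2.5** (Baire). *A pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity.*

## 3. Main results

We begin with the sufficient conditions. When $\varpi_m\to\varpi$, we write $\Delta_m=\varpi_m-\varpi$.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the sequence (1.1) converges strongly in each of the following cases.*

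**(A)** *The parameters $\varpi_m\in[\xi_1,\xi_2]^M$ converge to $\varpi$, and $D=Fix(W_\varpi)\neq\emptyset$. For each $j$, we have $[|\Delta^j|]<\infty$, and*
$$(1-\beta_m)\Delta_m^j-q_j\alpha_m\ \text{ is negligible for some }q_j\in\mathbb R. \tag{3.1}$$
*The limit is $VI(B+\sum_jq_jb_j,D)$, with $b_j$ as in Lemma 2.3.*

**(B)** *The parameters $\varpi_m\in[\xi_1,\xi_2]^M$ converge to $\varpi$, and $D=Fix(W_\varpi)\ne\emptyset$. Every $S_j$ is a metric projection, and $(|\Delta_m|^2)$ is negligible. The limit is $VI(B,D)$.*

**(C)** *We have $Z=I$ and $\varpi_m^j=\omega_m\in(0,1)$ for all $j$, where $\omega_m\to0$ and $\alpha_m/\omega_m\to0$. The set $D=Fix(M^{-1}\sum_jS_j)$ is nonempty, and $(\omega_m^3)$ is negligible. The limit is $VI(B,D)$.*

*Proof.* We treat the cases together.

- In (A) and (B), put $\nu_m=1$, $\delta_m=|\Delta_m|^2$ and $N=I-W_\varpi$.
- In (C), put $\nu_m=\omega_m$, $\delta_m=\omega_m^3$ and $N=\sum_j(I-S_j)$.
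- In (A), put $\phi_m=\sum_j\Delta_m^jb_j$ and $\bar b=\sum_jq_jb_j$. Otherwise put $\phi_m=\bar b=0$.

In all cases $D=N^{-1}(0)$, $[\delta]=0$, $[\|\phi\|]<\infty$ and $\alpha_m/\nu_m\to0$. Also $\nu_m^{-1}(I-W_m)\to N$ uniformly on bounded sets. Let $\bar p=VI(B+\bar b,D)$ and $R_m=\|x_m-W_mx_m\|$.

**Step 1.** Fix $p\in D$ and put $a_m=\|x_m-p\|^2$. We show that, for large $m$,
$$a_{m+1}\le(1-\kappa\alpha_m)a_m-\frac{cR_m^2}{\nu_m}-2\langle\alpha_mBp+(1-\beta_m)\phi_m,\,x_m-p\rangle+L(\delta_m+\alpha_m^2). \tag{3.2}$$

Write $x_{m+1}=y_m-\alpha_mh_m$, where
$$y_m=\beta_mx_m+(1-\beta_m)W_mx_m,\qquad h_m=\mu VW_mx_m-\rho Ux_m .$$
Convexity and Lemma 2.3 or 2.4 give
$$\|y_m-p\|^2\le a_m-cR_m^2/\nu_m-2(1-\beta_m)\langle\phi_m,x_m-p\rangle+L\delta_m .$$
We have $\|y_m-x_m\|\le R_m$, $\|h_m-Bx_m\|\le\mu lR_m$ and $\|Bx_m\|\le L(1+\sqrt{a_m})$. Hence
$$a_{m+1}\le\|y_m-p\|^2-2\alpha_m\langle Bx_m,x_m-p\rangle+L\alpha_mR_m(1+\sqrt{a_m}+R_m)+L\alpha_m^2(1+a_m+R_m^2).$$
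Finally, $\langle Bx_m,x_m-p\rangle\ge\kappa a_m+\langle Bp,x_m-p\rangle$. Young's inequality, $\nu_m\le1$ and $\alpha_m\to0$ now give (3.2). This step does not use the conditions on window sums.

**Step 2.** We show that $(x_m)$ is bounded and $[R^2/\nu]<\infty$.

For a fixed large $n_0$, Lemma 2.2(i) and (3.2) give
$$a_n\le a_{n_0}+L\Big(1+\max_{n_0\le m<n}\sqrt{a_m}\Big)\qquad(n>n_0).$$
So $(a_n)$ is bounded. Summing (3.2) over a window then gives $[R^2/\nu]<\infty$.

**Step 3.** Let $v$ satisfy $\langle v,p-\bar p\rangle\le0$ for all $p\in D$. We show that for each $\varepsilon>0$ there is $L_\varepsilon$ such that
$$\langle v,x_m-\bar p\rangle\le\varepsilon+L_\varepsilon R_m^2/\nu_m^2\quad\text{for large }m. \tag{3.3}$$

Otherwise, along a subsequence, $\langle v,x_m-\bar p\rangle>\varepsilon$ and $R_m/\nu_m\to0$. Then $Nx_m\to0$ along that subsequence. By demiclosedness its weak cluster points lie in $D$, which is a contradiction.

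**Step 4.** In case (A), fix $j$ and let $\chi_m$ be the sequence in (3.1). We show that $(\chi_m\langle v,x_m-\bar p\rangle)$ is negligible for every $v\in H_1$.

We have $[\chi]=0$, $[|\chi|]<\infty$ and $\chi_m\to0$. Since $(x_m)$ is bounded, the vectors $v$ with the required property form a closed linear subspace.

This subspace contains $(D-\bar p)^\perp$. Indeed, for such $v$, (3.3) applies to both $v$ and $-v$. The sum of $|\chi_m\langle v,x_m-\bar p\rangle|$ over a late window is therefore at most $L\varepsilon+o(1)$, by Step 2.

It also contains $p-\bar p$ for each $p\in D$. By (3.2), the increments of the bounded sequence $\|x_m-p\|^2$ are at most $L(\alpha_m+|\Delta_m|)$. Its total variation on late windows is therefore uniformly bounded. The same follows for
$$2\langle p-\bar p,x_m-\bar p\rangle=\|x_m-\bar p\|^2-\|x_m-p\|^2+\|p-\bar p\|^2 .$$
Summation by parts and $[\chi]=0$ give the claim for $v=p-\bar p$. Hence the subspace is all of $H_1$.

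**Step 5.** Take $p=\bar p$ in (3.2). By Step 4,
$$a_{m+1}\le(1-\kappa\alpha_m)a_m-2\alpha_m\langle B\bar p+\bar b,x_m-\bar p\rangle+\varepsilon_m,$$
where $(\varepsilon_m)$ is negligible. Apply (3.3) with $v=-(B\bar p+\bar b)$. The sum of the middle term over a window $J$ is at most
$$2\varepsilon+2L_\varepsilon\max_J\frac{\alpha_m}{\nu_m}\sum_J\frac{R_m^2}{\nu_m}=2\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, Lemma 2.2(i) gives $a_m\to0$. □

The next theorem shows that these conditions cannot be weakened.

**Theorem 3.2.** *Let Assumption 2.2 hold. In each of the following cases there are data satisfying Assumption 2.1, with $V=I$ and $U$ constant, for which (1.1) is bounded and does not converge.*

**(A)** *The coordinates of $\varpi_m\in[\xi_1,\xi_2]^M$ are monotone, and (3.1) fails for some $j$. One can take $H_1=\mathbb R^2$ and $C$ compact.*

**(B)** *The parameters $\varpi_m\in[\xi_1,\xi_2]^M$ do not converge, or they converge and $(|\Delta_m|^2)$ is not negligible. One can take a split feasibility problem with $C=H_1$, $\dim H_1\le2$ and $\dim H_2\le3$. One $S_j$ is the projection onto a compact convex set, and the others are the identity.*

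**(C)** *We have $M\ge3$ and $\varpi_m^j=\omega_m\in(0,1)$ for all $j$, with $\omega_m\to0$ and $\alpha_m/\omega_m\to0$, and $(\omega_m^3)$ is not negligible. One can take $Z=I$, projections $S_1,S_2,S_3$ onto compact convex sets in $\mathbb R^3$, and $S_j=I$ for $j>3$.*

*In (A) and (B) the data have cycles, $\Omega\ne\emptyset$ and $\bigcap_jFix(S_j)\neq\emptyset$. In (C), $Fix(M^{-1}\sum_jS_j)\neq\emptyset$.*

*Proof.* **Step 1.** We first describe the common framework.

Take $\mu=\rho=1$, $V=I$, $U\equiv x_0$ and $f=g=0$. Then
$$x_{m+1}=\alpha_mx_0+\beta_mx_m+\lambda_mW_mx_m . \tag{3.4}$$
In (A) and (B), choose a coordinate $j$ for which the condition fails and set $S_i=I$ for $i\neq j$. We may then assume $M=1$.

In every example below, either the iterates stay in a compact convex set or $\|W_mx\|\le(1-\xi_1)\|x\|+L$. So all orbits are bounded.

Suppose that the parameters converge and $x_m\to x^*$. Define $N,\nu_m,D$ as in the proof of Theorem 3.1. Then
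$$x_{m+1}-x_m=-(1-\beta_m)\nu_m(Nx^*+o(1)).$$
Since $\sum\nu_m=\infty$, it follows that $x^*\in D$.

Let $\Sigma=[-1,1]\times\{0\}$. Let $\mathcal P$ be the set of continuous convex functions $k:[-1,1]^2\to[0,1]$ that vanish on $\Sigma$. It is complete in the uniform metric, and convexity gives $k(t,y)\le|y|$.

The main examples are families indexed by $k\in\mathcal P$, in which each $x_m$ depends continuously on $k$. We suppose that all their orbits converge, and write $t^*(k)$ for the first coordinate of the limit. By Lemma 2.5, this is impossible if, for some $\varepsilon>0$,
$$\{k:t^*(k)\ge\varepsilon\}\ \text{ and }\ \{k:t^*(k)\le-\varepsilon\}\ \text{ are both dense in }\mathcal P. \tag{3.5}$$

**Step 2.** We prove (A).

Take $H_1=H_2=Q=\mathbb R^2$, $C=[-1,1]^2$, $A=I$, $G=0$, $r=1$ and $\gamma=\frac12$. Let $e=(0,1)$ and $0<|h|\le\frac12$. Define
$$F(x,x')=k(x')-k(x)+\varpi h\langle e,x'-x\rangle,\qquad S_1(t,y)=(t,P_{[-1,1]}(y+h)),$$
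and start at $x_0=\varpi he$. Then $Zx=\operatorname{prox}_k(x-\varpi he)$, where the proximal minimization is over $C$. This depends continuously on $(k,x)$. The set $\Omega$ consists of the minimizers over $C$ of $k+\varpi h\langle e,\cdot\rangle$, so it is nonempty. Clearly $S_1$ has fixed points.

*Case $[|\Delta|]<\infty$.* Define $v_0=0$ and $v_{m+1}=(1-\alpha_m)v_m+\lambda_m\Delta_m$. This sequence is bounded, by Lemma 2.2(i). Take $k=0$, and take $h>0$ so small that $h|v_m|\le\frac12$ for all $m$. Induction in (3.4) gives
$$x_m=h(\varpi+v_m)e. \tag{3.6}$$
If this converged, Lemma 2.2(ii) would give (3.1), because $\alpha_m\Delta_m=o(\alpha_m)$. So it diverges.

*Case $[|\Delta|]=\infty$.* By monotonicity we can choose $h=\pm\frac12$ with $h\Delta_m\ge0$ for all $m$. Given $k\in\mathcal P$ and $0<\delta\le\frac12$, put
$$T_\pm=\operatorname{conv}\big(\Sigma\cup\{(\pm1,\delta)\}\big),\qquad k_\pm=\max\{k-\delta,\ \delta\operatorname{dist}(\cdot,T_\pm)\}.$$
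Then $k_\pm\in\mathcal P$ and $\|k_\pm-k\|_\infty\le\delta$. The zero set of $k_\pm$ is $T_\pm$.

Consider the data built from $k_\pm$. Every point of $T_\pm+\varpi he$ is a cycle, with $b_1=-he$. By Lemma 2.3, every cycle $p$ has this same $b_1$. So $p-\varpi he=Zp$ is a fixed point of $\operatorname{prox}_{k_\pm}$ and lies in $T_\pm$. Thus $D=T_\pm+\varpi he$.

Let $p$ be the unique highest point of $D$, and suppose $x^*\ne p$. Then $\langle e,x_m-p\rangle\le-c$ for large $m$. Since $\phi_m=-\frac12|\Delta_m|e$ and $\Delta_m\to0$, inequality (3.2) yields
$$a_{m+1}\le a_m+L\alpha_m-c|\Delta_m|\quad\text{for large }m.$$
Summing over windows contradicts $[|\Delta|]=\infty$. Hence $x^*=p$, that is, $t^*(k_\pm)=\pm1$. This gives (3.5) and proves (A).

**Step 3.** We construct the sets used for (B) and (C).

For $k\in\mathcal P$, let
$$K_k=\{(t,y,z):\ |t|\le1,\ |y|\le1,\ 1+k(t,y)\le z\le3\}.$$
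This compact convex set depends continuously on $k$ in the Hausdorff metric. Hence $P_{K_k}x$ is continuous in $(k,x)$. Also $P_{K_k}(t,0,0)=(t,0,1)$ for $|t|\le1$.

Let $\mathcal P_\pm$ consist of the $k\in\mathcal P$ that equal $y^2/(2\pm t)$ near $\Sigma$. Both sets are dense. Indeed, for $k\in\mathcal P$ and $0<\delta\le1$, the function
$$\max\Big\{k(t,y)-\delta,\ \max_{|\xi|\le\delta}\big(\xi y-(2\pm t)\xi^2/4\big)\Big\}$$
lies in $\mathcal P$, is within $\delta$ of $k$, and equals $y^2/(2\pm t)$ for $|y|\le\delta/2$.

Let $k\in\mathcal P_+$ and $-1\le t^*<1$. Write $(s,w,\zeta)=P_{K_k}(t,y,z)$. We claim that
$$s-t\ge y^2/72\quad\text{for all }(t,y,z)\text{ near }(t^*,0,0). \tag{3.7}$$
Near that point, $s<1$, $w$ is small, $\zeta=1+w^2/(2+s)$, and $\ell:=\zeta-z\in[\frac12,\frac32]$. The pair $(s,w)$ minimizes
$$(s-t)^2+(w-y)^2+(1+k(s,w)-z)^2 .$$
Both varying $w$ and increasing $s$ are feasible. Therefore
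$$y=w\Big(1+\frac{2\ell}{2+s}\Big),\qquad s-t\ge\frac{\ell w^2}{(2+s)^2}=\frac{\ell y^2}{(2+s+2\ell)^2}\ge\frac{y^2}{72}.$$

The reflection $t\mapsto-t$ exchanges $\mathcal P_+$ and $\mathcal P_-$, and it preserves the rest of the data in the families below. To obtain (3.5), it thus suffices to bound $t^*(k)$ from below on $\mathcal P_+$ by a positive constant.

**Step 4.** We prove (B). Here $F=G=0$, $C=H_1$ and $x_0=0$.

Suppose first that $\varpi_m$ does not converge. Take $H_1=H_2=\mathbb R$, $A=I$, $Q=\{1\}$, $\gamma=\frac12$ and $S_1=P_{\{0\}}$. Then $W_mx=(1-\varpi_m)(x+1)/2$. If $x_m\to x^*$, then (3.4) gives $W_mx_m\to x^*$. This forces $x^*\ne-1$, and then $\varpi_m$ converges, a contradiction.

Now let $\varpi_m\to\varpi$ and $[\Delta^2]>0$. Take $H_1=\mathbb R^2$, $H_2=\mathbb R^3$ and
$$A(t,y)=(t,y,2y),\qquad Q=K_k,\qquad\gamma=\tfrac1{10},$$
$$S_1=P_K,\qquad K=[-1,1]\times\big\{\tfrac15(1-1/\varpi)\big\}.$$Here $\|A\|^2=5$ and $(0,1)\in\Omega$.

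For $|t|\le1$ we have $Z(t,0)=(t,\frac15)$. So every point of $\Sigma$ is a cycle, with $b_1=(0,\frac1{5\varpi})$. By Lemma 2.3, every cycle lies in $K+(1-\varpi)b_1=\Sigma$. Hence $D=\Sigma$.

Write $x_m=(t_m,y_m)$, and let $s_m$ be the first coordinate of $P_QAx_m$. By induction, $|t_m|\le1$ and
$$t_{m+1}=(1-\alpha_m)t_m+\sigma_m,\qquad\sigma_m=\lambda_m(s_m-t_m)/10 .$$
Compare $x_m$ with $(t_m,0)$. Since $Z$ is nonexpansive, the second coordinate of $Zx_m$ is $\frac15+y_m'$ with $|y_m'|\le|y_m|$. Consequently,
$$y_{m+1}=\beta_my_m+\lambda_m\Big((1-\varpi_m)y_m'-\frac{\Delta_m}{5\varpi}\Big),$$
and so $\lambda_m|\Delta_m|\le5(|y_m|+|y_{m+1}|)$. As the limit lies in $\Sigma$, we have $y_m\to0$. It follows that
$$[\Delta^2]\le100\lambda_*^{-2}[y^2].$$

Let $k\in\mathcal P_+$ and $t^*(k)<1$. By (3.7), $\sigma_m\ge\lambda_*y_m^2/720$ for large $m$. Lemma 2.2(ii) gives $t^*(k)\ge[\sigma]$. Hence, for every $k\in\mathcal P_+$,
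$$t^*(k)\ge\min\{1,\ \lambda_*^3[\Delta^2]/72000\}>0 .$$
This gives (3.5) and proves (B).

**Step 5.** We prove (C).

Let $e$ be the first coordinate vector of $\mathbb R^3$. Choose unit vectors $n_1,n_2,n_3\perp e$ at mutual angles of $120^\circ$. Let $n_j^\perp$ be their images under a quarter turn about $e$. Then $\sum n_j=\sum n_j^\perp=0$. Take $x_0=0$ and $S_j=P_{K_j}$ for $j\le3$, where
$$K_j=\{te+yn_j^\perp+zn_j:(t,y,z)\in K_k\}.$$

For $|t|\le1$ we have $S_j(te)=te+n_j$, so $te\in D$. By Lemma 2.4, every $p\in D$ satisfies $p+n_j\in K_j$. Hence $\langle p,n_j\rangle\ge0$ for all $j$ and $|\langle p,e\rangle|\le1$. Thus $D=[-1,1]e$.

Let $k\in\mathcal P_+$, and suppose $x_m\to t^*e$ with $t^*<1$. Put $x^0=x_m$ and $x^j=S_j^{\omega_m}x^{j-1}$. As $m\to\infty$,
$$x^j=x^{j-1}+\omega_m(n_j+o(1)).$$
The three offsets $y^j=\langle x^{j-1},n_j^\perp\rangle$ cannot all be small compared with $\omega_m$. Indeed, $x_m$ cancels from their sum, and $n_1+n_2=-n_3\perp n_3^\perp$. Therefore
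$$|y^1+y^2+y^3|=\omega_m\big(|\langle n_1,n_2^\perp\rangle|+o(1)\big)=\omega_m\big(\sqrt3/2+o(1)\big).$$
Thus $\sum_j(y^j)^2\ge\omega_m^2/5$ for large $m$. Applying (3.7) to each of the three projections gives
$$\langle W_mx_m-x_m,e\rangle\ge\omega_m^3/360\quad\text{for large }m. \tag{3.8}$$

The numbers $t_m=\langle x_m,e\rangle$ satisfy $t_{m+1}=(1-\alpha_m)t_m+\lambda_m\langle W_mx_m-x_m,e\rangle$. By Lemma 2.2(ii), every $k\in\mathcal P_+$ has
$$t^*(k)\ge\min\{1,\ \lambda_*[\omega^3]/360\}>0 .$$
This gives (3.5) and completes the proof. □

We now combine the two theorems.

**Corollary 3.1.** *Let Assumption 2.2 hold.*

(i) *Let $\varpi_m\in[\xi_1,\xi_2]^M$ have monotone coordinates. Then (1.1) converges strongly for all data with cycles if and only if (3.1) holds for every $j$.*

(ii) *Let $\varpi_m\in[\xi_1,\xi_2]^M$ be arbitrary. Then (1.1) converges strongly for all data with cycles in which the $S_j$ are metric projections if and only if $\varpi_m$ converges and $(|\Delta_m|^2)$ is negligible.*

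(iii) *Let $M\ge3$ and $\varpi_m^j=\omega_m\in(0,1)$, with $\omega_m\to0$ and $\alpha_m/\omega_m\to0$. Then (1.1) converges strongly for all data with $Z=I$ and $Fix(M^{-1}\sum_jS_j)\ne\emptyset$ if and only if $(\omega_m^3)$ is negligible.*

*Proof.* In (i), each $\Delta^j$ has constant sign, so (3.1) implies $[|\Delta^j|]<\infty$. The rest follows from Theorems 3.1 and 3.2. □

For the power sequences of Section 1, $(m+1)^{-u}$ is negligible exactly when $u>a$, and its window sums are unbounded when $u<a$. This gives the table in Section 1.

The construction also applies without viscosity, which is the setting of [5, 6].

**Corollary 3.2.** *Let $\omega_m\in(0,1)$, $\omega_m\to0$ and $\sum\omega_m=\infty$. For nonempty closed convex sets $K_j$ and $S_j=P_{K_j}$, consider*
$$x_{m+1}=S_M^{\omega_m}\cdots S_1^{\omega_m}x_m .$$

(i) *If $\sum\omega_m^3<\infty$ and $\sum_j\operatorname{dist}(\cdot,K_j)^2$ has a minimizer, then $(x_m)$ converges weakly to a minimizer.*

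(ii) *If $\sum\omega_m^3=\infty$, there are three compact convex sets in $\mathbb R^3$ for which the sequence starting at $0$ does not converge.*

*Proof.* (i) The minimizers are the zeros of $N=\sum_j(I-S_j)$. Put $z_m=\|x_{m+1}-x_m\|/\omega_m$ and $u_m=\|Nx_m\|$. By (2.3), $\|x_m-p\|$ converges for every minimizer $p$, and $\sum\omega_mz_m^2<\infty$.

Since the orbit is bounded, $u_m\le z_m+L\omega_m$ and $|u_{m+1}-u_m|\le L\omega_mz_m$. Both $\omega_mu_m^2$ and $|u_{m+1}^2-u_m^2|$ are therefore at most $L(\omega_mz_m^2+\omega_m^3)$, which is summable. As $\sum\omega_m=\infty$, we obtain $u_m\to0$. Demiclosedness and Opial's lemma [2] give weak convergence.

(ii) Use the sets of Step 5, and suppose that all orbits converge. As in Step 1, the limits lie in $D$, since $\sum\omega_m=\infty$. If $k\in\mathcal P_+$ and $t^*(k)<1$, then (3.8) gives $t_{m+1}-t_m\ge\omega_m^3/360$ for large $m$, which is impossible. So $t^*=\pm1$ on $\mathcal P_\pm$, contrary to Lemma 2.5. □

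For systems of linear equations, vanishing relaxation is known to lead to a least squares solution [3]. Corollary 3.2 says that, for general convex sets, the schedule $(m+2)^{-s}$ with $0<s\le1$ is safe exactly when $s>\frac13$.

## 4. A Numerical Example

This example shows the shift of the limit in Theorem 3.1(A). Use the data of Step 2 in the proof of Theorem 3.2, with $k=0$ and $h=\varpi=\frac12$. Let
$$\alpha_m=\frac1{m+2},\qquad\beta_m=\frac12,\qquad\varpi_m=\frac12+\frac{d}{\max\{m,1\}},\qquad|d|\le\frac14 .$$
Then $(m+2)v_{m+1}=(m+1)v_m+\frac m2\Delta_m$. By (3.6), $x_m=(0,y_m)$ with
$$y_m=\frac14+\frac{d(m-1)}{4(m+1)}\qquad(m\ge1).$$

TABLE 1. Exact values of $y_m$

| $m$ | $d=-1/4$ | $d=0$ | $d=1/4$ |
|---|---|---|---|
| 1 | 0.25 | 0.25 | 0.25 |
| 3 | 0.21875 | 0.25 | 0.28125 |
| 9 | 0.2 | 0.25 | 0.3 |
| 99 | 0.18875 | 0.25 | 0.31125 |
| limit | 0.1875 | 0.25 | 0.3125 |

The three parameter sequences have the same limit, but the three orbits do not. Here $q_1=d/2$ and $b_1=(0,-\frac12)$. Theorem 3.1(A) gives the limit $x_0-q_1b_1=(0,\frac{1+d}4)$, in agreement with the table.

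## 5. Conclusion

With a constant resolvent parameter, the algorithm of Husain and Singh remains strongly convergent without a common solution, provided that cycles exist and the relaxation parameters settle fast enough. In the three settings of Corollary 3.1 we found the exact condition, and every violation produces divergence in dimension at most three. For general nonexpansive mappings with nonmonotone parameters, Theorem 3.1(A) is only a sufficient condition. We have not treated varying resolvent parameters, or necessity in case (C) for fewer than three mappings.
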